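\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{\quad Lemma}
\newtheorem{theorem}[lemma]{\quad Theorem}
\newtheorem{assumption}{\quad Assumption}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Rind}{R_{\mathrm{ind}}}
\newcommand{\Rrel}{R_{\mathrm{rel}}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for Regular Delivery of Packets under a Global Attractor Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors in a cyber-physical system have to deliver packets at regular intervals while spending little energy. Guo, Singh, Kumar and Niu modeled this tradeoff as a restless bandit with finitely many client classes. They showed that the Whittle Index policy is asymptotically optimal if its fluid model has a global attractor. We give a short, self-contained proof under the same assumption, with the fluid model taken in slotted time like the system itself. A one-step recursion for the tails of the age distribution yields linear inequalities whose slopes are the Whittle indices, up to the energy cost. These inequalities prove indexability. They also bound the optimality gap per client by the average drift of the age distribution, for every population size and without the attractor assumption. That assumption enters only in a final compactness step. The proof uses no dynamic programming equation, no strong duality, and no solution of the relaxed problem.
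\end{abstract}

\section{Introduction}
Wireless sensors that monitor a physical process share an unreliable channel to an access point. Long gaps between deliveries degrade the monitoring, and every transmission drains a battery. Guo, Singh, Kumar and Niu \cite{Guo} posed the resulting scheduling problem as a restless multi-armed bandit \cite{Whittle} and computed its Whittle indices. Their main result \cite[Theorem~8]{Guo} concerns a growing population with fixed class proportions and a fixed fraction of simultaneous transmissions. If the fluid model has a global attractor, then the reward per client of the index policy approaches the upper bound given by Whittle's relaxation.

The proof in \cite{Guo} solves the single-client optimality equations and then appeals to a general theorem of Verloop \cite{Verloop}, which extends that of Weber and Weiss \cite{Weber}. Behind this appeal lie three further steps. One takes an optimal solution of a linear program, shows that the Whittle policy is among the priority policies associated with such a solution, and interchanges the large-population and long-time limits. Both \cite{Weber} and \cite{Verloop} work in continuous time. In discrete time and for identical arms, Gast, Gaujal and Yan \cite{Gast} obtain an exponential rate when the attractor is uniform and nonsingular. Avrachenkov, Borkar and Shah \cite{ABS} treat the Lagrangian index for identical arms through de Finetti's theorem. These arguments also compare the policy with an optimal solution of the relaxation. The attractor assumption has been avoided by changing the policy \cite{Hong,GA}, and for a two-class model with linear age cost under a condition on the transmitting fraction \cite{Kriouile}. We keep the assumption, and do not claim that it always holds.

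In this paper, we prove the theorem of \cite{Guo} without solving the relaxation. We use two facts about the clients whose age is at least $j$: no more of them transmit than transmit in total, and no more of them transmit than exist. Applying the first fact at small ages and the second at large ages gives an inequality in which the index formula appears (Lemma~\ref{le:lines}). In each slot, the index policy makes the relevant inequalities tight, and its cutoff index in that slot serves as a multiplier. Its reward is therefore at least the relaxed optimum, less the drift of the age distribution (Theorem~\ref{th:gap}). Under the attractor assumption, the average drift vanishes as the population grows (Theorem~\ref{th:main}).

The simplification lies in Lemma~\ref{le:lines} and Theorem~\ref{th:gap}, which exploit the reset structure of this model. They replace the optimality equations, the duality theory, and the identification of the attractor with a relaxed optimum. No unichain property is needed. Several ingredients are older. The multiplier is Whittle's \cite{Whittle}, the optimality of the fluid equilibrium goes back to \cite{Weber}, and the view of indices as slopes of an achievable region was developed by Ni\~no-Mora \cite{NinoMora}. The compactness step is the Krylov--Bogolyubov averaging argument, a close relative of the limit interchanges in \cite{Benaim,Verloop,GA}. We give it in full.

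\section{System Model}
There are $N$ clients in $K$ classes, and time is slotted. Class $k$ has $\gamma_kN$ clients, with success probability $p_k\in(0,1)$, integer inter-delivery threshold $\tau_k\geq1$, and energy $E_k\geq 0$ per transmission. Put $q_k:=1-p_k$. At most $\alpha N$ clients may transmit in a slot, where $0<\alpha\leq1$. These parameters stay fixed as $N$ grows through values for which $\alpha N$ and all $\gamma_kN$ are integers.

The state $Y_n(t)\in\{0,\ldots,\tau_k\}$ of a class-$k$ client $n$ is its \emph{age}, the time since its last delivery, capped at $\tau_k$. Let $U_n(t)=1$ if the client is \emph{active}, i.e., transmits in slot $t$, and $U_n(t)=0$ if it is \emph{passive}. A transmission succeeds with probability $p_k$, independently of the past and of the other transmissions, and then $Y_n(t+1)=0$. In all other cases $Y_n(t+1)=(Y_n(t)+1)\wedge\tau_k$. The initial states are arbitrary.

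Write $k(n)$ for the class of client $n$, and let $\eta\geq0$ be the weight on energy. The reward of a history-dependent, possibly randomized policy is
\begin{equation}\label{eq:reward}
\liminf_{T\to\infty}\frac1T\,\Ex\sum_{t=0}^{T-1}\sum_{n=1}^N\big(-C_n(t)\big),
\end{equation}
where
\[
C_n(t):=\mathbf 1\{Y_n(t)=\tau_{k(n)}\}+\eta E_{k(n)}U_n(t).
\]
Thus an inter-delivery time $D$ is charged $(D-\tau_k)^+$. This is the finite-state problem for which \cite[Theorem~8]{Guo} is stated.

\section{Reduction to a Tail Recursion}
A \emph{configuration} is a vector $\mathbf x=(\mathbf z,\mathbf u)$ with
\[
0\leq u_{k,i}\leq z_{k,i},\qquad \sum_{i=0}^{\tau_k}z_{k,i}=\gamma_k .
\]
The configurations form a compact convex set $\mathbb X$ that does not depend on $N$. The system in slot $t$ defines a random configuration $X(t)$. In it, $z_{k,i}$ is the fraction of all $N$ clients that are in class $k$ and state $i$, and $u_{k,i}$ is the fraction that are, in addition, active.

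We drop the subscript $k$ when discussing a single class. Define the tails and the active mass,
\[
G_j:=\sum_{i\geq j}z_i,\qquad V_j:=\sum_{i\geq j}u_i,\qquad a:=V_0 .
\]
Note that $G_0=\gamma$ and $G_\tau=z_\tau$. The cost per client in slot $t$ is $c(X(t))$, where
\[
c(\mathbf x):=\sum_k\big(z_{k,\tau_k}+\eta E_ka_k\big).
\]

Let $0\leq j<\tau$. A client has age at least $j+1$ in the next slot exactly when it has age at least $j$ now and delivers nothing. Hence, under any policy,
\begin{equation}\label{eq:tail}
\Ex\big[G_{j+1}(t+1)\,\big|\,\mathcal F_t\big]=G_j(t)-pV_j(t),
\end{equation}
where $\mathcal F_t$ is the history up to and including the decisions in slot $t$. The expected one-step decrease of $G_{j+1}$ is therefore the linear function
\begin{equation}\label{eq:drift}
d_j(\mathbf x):=G_{j+1}-G_j+pV_j .
\end{equation}
Put $\delta:=\sum_{j<\tau}|d_j|$ for each class, and call $\Delta:=\sum_k\delta_k$ the \emph{drift}. A configuration is \emph{balanced} if its drift is zero.

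A \emph{long-run configuration} of a policy is any limit point of $\bar{\mathbf x}_T:=\frac1T\sum_{t<T}\Ex X(t)$ as $T\to\infty$. One exists by compactness. Each is balanced, because \eqref{eq:tail} telescopes to
\[
d_j(\bar{\mathbf x}_T)=\tfrac1T\,\Ex\big[G_{j+1}(0)-G_{j+1}(T)\big]\to0 .
\]

For $m=0,\ldots,\tau$, define
\[
w_m:=mp\,q^{\tau-m},
\]
so that $0=w_0<w_1<\cdots<w_\tau$. We call $m$ \emph{tight} for $\mathbf x$ if $V_j=a$ for $0\leq j<m$ and $V_j=G_j$ for $m\leq j<\tau$.

\begin{lemma}\label{le:lines}
For every configuration, every class, and every $m\in\{0,\ldots,\tau\}$,
\begin{equation}\label{eq:lines}
z_\tau+w_ma\ \geq\ q^{\tau-m}\gamma+\sum_{j<\tau}q^{\tau-\max\{m,j+1\}}d_j ,
\end{equation}
with equality if and only if $m$ is tight.
\end{lemma}
\begin{proof}
By \eqref{eq:drift}, $G_{j+1}=G_j-pV_j+d_j$. Using $V_j\leq a$ for $j<m$, and $V_j\leq G_j$ for $m\leq j<\tau$, we get
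\begin{align*}
G_m&\geq\gamma-mpa+\sum_{j<m}d_j,\\
G_\tau&\geq q^{\tau-m}G_m+\sum_{m\leq j<\tau}q^{\tau-j-1}d_j .
\end{align*}
Substitute the first line into the second. Since $p,q>0$, equality holds exactly when every bound used for $V_j$ is an equality.
\end{proof}

\section{An Index Bound for the Relaxed Problem}
\subsection{The Relaxation and the Index Policy}
The relaxed problem limits transmissions only on average:
\begin{equation}\label{eq:relaxed}
\limsup_{T\to\infty}\frac1T\,\Ex\sum_{t=0}^{T-1}\sum_{n=1}^NU_n(t)\leq\alpha N .
\end{equation}
Let $\Rrel$ be the supremum of \eqref{eq:reward} over the policies that satisfy \eqref{eq:relaxed}. The index of state $i$ found in \cite{Guo} is, in our notation,
\begin{equation}\label{eq:index}
W(i):=w_{(i+1)\wedge\tau}-\eta E,\qquad i=0,\ldots,\tau .
\end{equation}

\textit{Whittle Index Policy}: In every slot, activate clients of positive index in decreasing order of index, until $\alpha N$ are active or none is left. Any rule may be used for ties.

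Let $\Rind$ be the reward \eqref{eq:reward} of this policy. The policy satisfies \eqref{eq:relaxed}, so $\Rind\leq\Rrel$.

\subsection{Comparison in a Single Slot}
A configuration has \emph{cutoff} $\omega\in\mathbb R$ if, in every class, $u_i=z_i$ whenever $W(i)>\omega$, and $u_i=0$ whenever $W(i)<\omega$.

\begin{lemma}\label{le:compare}
Let $\mathbf x$ have cutoff $\omega$, and let $\tilde{\mathbf x}$ be balanced. Then, in every class, with $w:=\omega+\eta E$,
\begin{equation}\label{eq:compare}
z_\tau+wa\ \leq\ \tilde z_\tau+w\tilde a+\delta(\mathbf x).
\end{equation}
\end{lemma}
\begin{proof}
The sum in \eqref{eq:lines} is at most $\delta(\mathbf x)$ for $\mathbf x$, and is zero for $\tilde{\mathbf x}$. So, whenever $m$ is tight for $\mathbf x$, inequality \eqref{eq:compare} holds with $w_m$ in place of $w$. There are four cases.
\begin{enumerate}
\item $w=w_m$. The states $i<m-1$ are passive and, if $m<\tau$, the states $i\geq m$ are active. Hence $m$ is tight.
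\item $w_m<w<w_{m+1}$. The states $i<m$ are passive and the others are active. Both $m$ and $m+1$ are tight, and \eqref{eq:compare} is a convex combination of the two resulting inequalities.
\item $w>w_\tau$. All states are passive, so $\tau$ is tight. Since $a=0\leq\tilde a$, we may raise $w_\tau$ to $w$.
\item $w<w_0$. All states are active, so $0$ is tight. Since $a=\gamma\geq\tilde a$, we may lower $w_0$ to $w$. \qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{th:gap}
Under the Whittle Index Policy, for every $N$, every tie-breaking rule and every slot $t$,
\begin{equation}\label{eq:slot}
\Rrel/N\leq-c(X(t))+\Delta(X(t)).
\end{equation}
Consequently,
\[
0\leq\frac{\Rrel-\Rind}{N}\leq\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Ex\,\Delta(X(t)).
\]
\end{theorem}
\begin{proof}
Fix a realization $\mathbf x$ of $X(t)$. If $\alpha N$ clients are active, let $\omega$ be the smallest index among them. Otherwise let $\omega=0$. In both cases $\mathbf x$ has cutoff $\omega\geq0$, and $\omega\sum_ka_k=\omega\alpha$.

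Take any policy satisfying \eqref{eq:relaxed}, and let $\tilde{\mathbf x}$ be one of its long-run configurations. Then $\sum_k\tilde a_k\leq\alpha$, and the reward of that policy is at most $-Nc(\tilde{\mathbf x})$. Summing \eqref{eq:compare} over the classes gives
\[
c(\mathbf x)+\omega\alpha\leq c(\tilde{\mathbf x})+\omega\alpha+\Delta(\mathbf x).
\]
The reward per client of that policy is thus at most $-c(\mathbf x)+\Delta(\mathbf x)$, which proves \eqref{eq:slot}. For the second claim, take expectations in \eqref{eq:slot} and average over $t$.
\end{proof}

\section{Asymptotic Optimality of the Index Policy for Large Populations}
We first confirm that \eqref{eq:index} is the Whittle index, as stated in \cite[Lemma~7]{Guo}. This justifies the name of the policy, and is not used in the proof of Theorem~\ref{th:main}.

In the \emph{$\omega$-subsidy problem}, a single unconstrained client (so $\gamma=1$) earns an extra $\omega$ in each passive slot, and maximizes the upper limit of its average reward. That upper limit is the largest value of $\omega-(z_\tau+wa)$ over the long-run configurations of its policy, where $w=\omega+\eta E$. Let $B(\omega)$ be the set of states in which some optimal deterministic stationary policy is passive.

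\begin{lemma}\label{le:index}
We have $B(\omega)=\{i:W(i)\leq\omega\}$. When $\omega=W(i)$, each action in state $i$ is taken by some optimal policy. Thus the problem is indexable, with Whittle index \eqref{eq:index}.
\end{lemma}
\begin{proof}
A stationary policy induces a finite Markov chain, so $\bar{\mathbf x}_T$ converges. If the policy is active where $W>\omega$ and passive where $W<\omega$, the limit is balanced and has cutoff $\omega$. By Lemma~\ref{le:compare}, every such policy is optimal. It remains to show that an optimal deterministic stationary policy, with limit $\tilde{\mathbf x}$, is active wherever $W>\omega$.

If there are such states, they are the states $i\geq m$ for some $m<\tau$. Let $\mathbf x$ be the limit for the policy that is active exactly there. Both $m$ and $m+1$ are tight for $\mathbf x$, so
\[
h(s):=\tilde z_\tau-z_\tau+s(\tilde a-a)
\]
is nonnegative at $w_m$ and $w_{m+1}$. Both policies are optimal, so $h(w)=0$. Either $w_m\leq w<w_{m+1}$, or else $m=0$, $w<0$ and $\tilde a\leq a=1$. In both cases $h(w_m)=0$. By Lemma~\ref{le:lines}, $m$ is tight for $\tilde{\mathbf x}$, and so $\tilde u_i=\tilde z_i$ for all $i\geq m$.

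These masses are positive. Indeed, \eqref{eq:lines} with slope $w_0$ gives $\tilde z_\tau\geq q^\tau$, and balance gives $\tilde z_i=p\tilde V_i\geq p\tilde z_\tau$ for $i<\tau$. Hence the policy is active in every state $i\geq m$.
\end{proof}

We now turn to the fluid model. As in \cite{Weber,Verloop}, it replaces the random transitions by their means. Our system is slotted, so this gives a recursion, as in \cite{Gast}, in place of a differential equation. Let $\Gamma\subseteq\mathbb X$ be the closed set of configurations allowed by the scheduling rule, as specified below. A \emph{fluid path} is a sequence $\mathbf x(0),\mathbf x(1),\ldots$ in $\Gamma$ such that, in every class,
\begin{equation}\label{eq:fluid}
G_{j+1}(t+1)=G_j(t)-pV_j(t),\qquad 0\leq j<\tau .
\end{equation}

Suppose first that ties are broken by a fixed order, so that the policy is a priority order $\succ$ on the pairs $s=(k,i)$. Then $\Gamma$ is given, as in \cite[eq.~(9)]{Verloop}, by
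\begin{equation}\label{eq:priority}
u_s=\mathbf 1\{W_k(i)>0\}\,\min\Big\{z_s,\Big(\alpha-\sum_{s'\succ s}z_{s'}\Big)^{+}\Big\}.
\end{equation}
For arbitrary history-dependent tie-breaking, impose \eqref{eq:priority} only after merging the pairs of equal index. In both cases $X(t)\in\Gamma$. For uniformly random tie-breaking, require in addition that tied pairs share their active mass in proportion to $z_s$. The active counts are then hypergeometric, so $X(t)$ is within $O(N^{-1/2})$ of $\Gamma$ in mean. The proof below covers these cases, and any other rule with a closed set $\Gamma$, independent of $N$, such that
\begin{equation}\label{eq:near}
\sup_t\,\Ex\,\mathrm{dist}(X(t),\Gamma)\to0\quad\text{as }N\to\infty .
\end{equation}

\begin{assumption}[Global attractor, as in \cite{Guo}]\label{as:attractor}
There is a point $\mathbf z^\star$ such that $\mathbf z(t)\to\mathbf z^\star$ along every fluid path.
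\end{assumption}

The convergence need not be uniform. The assumption refers to the tie-breaking rule in use, but the rule matters only when two classes share a positive index value. Within a class, the only tied states are $\tau-1$ and $\tau$, and \eqref{eq:fluid} depends on their active masses only through the sum.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:attractor} hold. As $N\to\infty$ with $\alpha$, the $\gamma_k$ and the class parameters fixed, $\Rind/N$ and $\Rrel/N$ both converge to $-c^\star$, where
\[
c^\star:=\sum_k\big(z^\star_{k,\tau_k}+\eta E_kz^\star_{k,0}/p_k\big).
\]
Since no policy with at most $\alpha N$ transmissions per slot earns more than $\Rrel$, the Whittle Index Policy is asymptotically optimal.
\end{theorem}
\begin{proof}
Let $f:=\Delta+|c-c^\star|$, a nonnegative continuous function on $\mathbb X$. Along a fluid path, \eqref{eq:fluid} gives
\begin{align*}
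d_j(\mathbf x(t))&=G_{j+1}(t)-G_{j+1}(t+1)\to0,\\
p\,a(t)&=z_0(t+1)\to z_0^\star .
\end{align*}
So $f(\mathbf x(t))\to0$ along every fluid path. For the $N$-client system, put
\[
\varepsilon_N:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\Ex f(X(t)).
\]
By \eqref{eq:reward} and \eqref{eq:slot},
\[
-c^\star-\varepsilon_N\leq\Rind/N\leq\Rrel/N\leq-c^\star+\varepsilon_N .
\]
It therefore suffices to show that $\varepsilon_N\to0$.

Suppose that $\varepsilon_N>\varepsilon>0$ for infinitely many $N$. For each of them, choose $T_N\geq N$ such that $\frac1{T_N}\sum_{t<T_N}\Ex f(X(t))>\varepsilon$. Let $S_N$ be uniform on $\{0,\ldots,T_N-1\}$ and independent of the system, and set $\Xi_N(t):=X(S_N+t)$. Shifting the averaging window by $t$ removes at most $t$ terms, so
\begin{equation}\label{eq:shift}
\Ex f(\Xi_N(t))\geq\varepsilon-\frac tN\max f .
\end{equation}
The sequence space $\mathbb X^{\mathbb N}$ is compact and metrizable in the product topology. Hence, along a subsequence, $\Xi_N$ converges in law to a random sequence $\Xi$.

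Evaluate the two sides of \eqref{eq:fluid} on the $N$-client system. By \eqref{eq:tail}, their difference is, given $\mathcal F_t$, equal to $1/N$ times a sum of at most $N$ independent centered Bernoulli variables. Its mean absolute value is thus at most $N^{-1/2}$ in every slot, and the same bound holds for $\Xi_N$. This absolute difference and the distance of the $t$-th term from $\Gamma$ are continuous functions on $\mathbb X^{\mathbb N}$. By the bound just given and \eqref{eq:near}, both have mean zero for $\Xi$, for all $t$, $k$ and $j$. So $\Xi$ is almost surely a fluid path.

Bounded convergence now gives $\Ex f(\Xi(t))\to0$ as $t\to\infty$. But letting $N\to\infty$ in \eqref{eq:shift} gives $\Ex f(\Xi(t))\geq\varepsilon$ for every $t$, a contradiction.
\end{proof}

\end{document}
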